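# Learning Belief Networks in Pseudo-independent Domains of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *pseudo-independent* (PI) model, groups of variables depend on each other although every pair taken from different groups is independent. Xiang stated that a single link search over chordal graphs can learn an independence map (I-map) exactly when the model is not PI. We show that this statement needs a hypothesis, and we extend its corrected form to PI models. A model has *order* at most $k$ if its minimal PI submodels have at most $k+1$ variables. Under the intersection and weak transitivity axioms, we prove that a search adding at most $k^2$ links per step can learn an I-map of every such model. The bound $k^2$ is optimal for every $k$, and $k=1$ gives Xiang's equivalence.

The theorem assumes neither faithfulness nor composition, and it places no bound on the PI submodels that appear after conditioning. If either axiom is dropped, even a non-PI model over $n$ variables can require $(n-1)/2$ links in one step.

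**Topics:** Belief networks, multi-link search, conditional independence, chordal graphs.

## 1 Introduction

A belief network is often learned by starting from the empty graph and adding links that pass a local test of dependence. Xiang [11] abstracted this method into an algorithm, LIM, that adds one link at a time. His main result (Theorem 12 there) states that LIM can learn an I-map of a probabilistic domain model (PDM) iff the PDM is not PI.

For PI models, several links must be added together. Hu and Xiang [3] stated that $i$ links per step suffice if every embedded PI submodel has at most $i$ *colored* links, that is, links between its marginally independent subsets. Interacting submodels were studied further in [13]. The proof in [3] assumes that a single link search finds all uncolored links, which fails for the models in Section 5.

Other guarantees restrict the PDM under every conditioning set. Chickering and Meek [2] proved that greedy equivalence search finds an inclusion-optimal Bayesian network under *composition*: a variable that conditionally depends on a set conditionally depends on one of its members. Xiang's later axiomatic analysis of LIM [12], which we cite from memory, also uses composition. Auvray and Wehenkel [1] proved that adding and deleting single links finds a minimal chordal I-map if the PDM is faithful to an undirected graph. These hypotheses exclude PI models. Marx et al. [7] and Lee et al. [5] admit parity-like dependence in Markov blanket discovery by bounding the number of variables needed to expose a conditional dependence.

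In this paper, we bound only the *minimal, unconditional* PI submodels. Under two standard axioms, we show that $k^2$ links per step suffice when these submodels have at most $k+1$ variables (Theorem 13), and that $k^2-1$ links do not (Theorem 15). We also determine exactly how many links are needed to learn all submodels of a given PDM (Theorem 16). As in [11], tests are exact and the I-map need not be sparse. "Can learn" means that a suitable order of steps succeeds, and our proof constructs that order.

## 2 Probabilistic dependence

Let $N$ be a set of $n$ variables with finite domains and joint distribution $P$. We write $AB$ for a union and $A-x$ for $A\setminus\{x\}$. For disjoint sets, $A\perp B\mid C$ denotes conditional independence. We say that $A$ *depends on* $B$ if $A\not\perp B$. Entropy in bits is denoted by $H$, and conditional mutual information by $I$. Every PDM satisfies the *chain rule*
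$$A\perp BD\mid C\iff A\perp B\mid C\ \text{ and }\ A\perp D\mid BC,$$
which we use freely.

A set is *generally dependent* if each nonempty proper subset depends on the rest of the set. Every set splits uniquely into mutually independent, generally dependent subsets, called its *factors*.

**Definition 1 (Regular PDM)** *A PDM is* regular *if the following axioms hold for disjoint sets and a single variable $z$:*

(R1) *Intersection: $A\perp B\mid CD$ and $A\perp D\mid CB$ imply $A\perp BD\mid C$.*

(R2) *Weak transitivity: $A\perp B\mid C$ and $A\perp B\mid Cz$ imply $A\perp z\mid C$ or $B\perp z\mid C$.*

Strictly positive PDMs satisfy R1, and PDMs faithful to a Bayesian or Markov network satisfy both axioms [10]. Repeated use of R1 gives
$$A\perp q\mid C(Q-q)\ \text{ for all } q\in Q\quad\Longrightarrow\quad A\perp Q\mid C.\tag{1}$$

The next proposition supplies many regular PDMs that are not faithful. It combines a classical identity for binary variables (see [10]) with a genericity argument like that of Meek [9].

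**Proposition 2** *Let $\theta\mapsto P_\theta$ be a real analytic map from a connected open subset of $\mathbb R^d$ to strictly positive binary PDMs. Suppose its image is closed under exchanging the two values of any variable. Then $P_\theta$ is regular for almost every $\theta$.*

Proof:

Only R2 needs proof. For configurations $a$ of $A$ and $c$ of $C$, put
$$\Delta_A(a,c)=P(a\mid z=1,c)-P(a\mid z=0,c),\qquad f_c(\theta)=\sum_a\Delta_A(a,c)^2.$$
Each $f_c$ is analytic, so it is either identically zero or nonzero almost everywhere. By closure under exchanges, if one $f_c$ is identically zero, then all are. Hence, outside finitely many null sets, $f_c(\theta)=0$ for one $c$ implies $A\perp z\mid C$.

Under the premises of R2, for a fixed $c$ and all $a,b$,
$$0=P(a,b\mid c)-P(a\mid c)P(b\mid c)=P(z=0\mid c)\,P(z=1\mid c)\,\Delta_A(a,c)\,\Delta_B(b,c).$$
Thus $\Delta_A(\cdot,c)$ or $\Delta_B(\cdot,c)$ vanishes, and R2 follows. $\square$

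## 3 What is the order of a PI model?

Let $\Gamma$ be the graph on $N$ that joins each marginally dependent pair. We call its components *islands*.

**Definition 3 (Core)** *Disjoint sets $A,B$ form a* minimal pair *if $A\not\perp B$ and removing any one variable from either set makes them independent. A minimal pair is a* core *if no island meets both $A$ and $B$.*

Cores are our formal version of minimal PI submodels. A core has at least three variables.

**Definition 4 (Order)** *The* order *of a PDM is the least $k\ge1$ such that every core has at most $k+1$ variables. The PDM is* PI *if it has a core, that is, if its order exceeds 1.*

Equivalently, a PDM is PI iff its islands are not mutually independent. All PI models of [11] have this property, and it is the property used there to prove that LIM fails. We omit the additional clauses of [11] on the internal structure of submodels, since LIM fails whether or not they hold.

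A parity problem over $k+1$ variables has order $k$. In general, however, the order does not limit conditional dependence. Take a binary variable $z$ and variables $x_1,\dots,x_m\in\{-1,1\}$, where $m\ge3$. Consider the strictly positive PDMs with
$$P(x_1,\dots,x_m\mid z)=\prod_i p_i(x_i\mid z)+\alpha_z\prod_i x_i .$$
Almost every member is regular by Proposition 2, and has order 1 because $z$ depends on each $x_i$. Yet given $z$, any $m-1$ of the $x_i$ are independent while all $m$ are not. Composition therefore fails on arbitrarily large sets.

**Lemma 5** *Let $Q$ be an inclusion-minimal set that depends on $D$.*

(a) *If the PDM has order at most $k$ and no island meets both $Q$ and $D$, then $|Q|\le k$.*

(b) *If $D$ is generally dependent, then so is $DQ$.*

Proof:

(a) Shrink $D$ to a minimal $D'$ that depends on $Q$. Then $(Q,D')$ is a core.

(b) If $DQ$ splits into two nonempty independent sets, one contains $D$ and the other is some $R\subseteq Q$. From $Q-R\perp D$ and $R\perp D(Q-R)$ we obtain $Q\perp D$, a contradiction. $\square$

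## 4 Graphical representation and search

### 4.1 Terminologies

Graphs are undirected, and a *clique* is a maximal complete set. A graph is an *I-map* if each separation in it is a conditional independence of $P$. The entropy of a chordal graph $G$ is
$$h(G)=\sum_C H(C)-\sum_S H(S),$$
where $C$ and $S$ range over the cliques and sepsets of a junction forest.

We use two standard facts [4]. First, $h(G)-H(N)$ is the least Kullback–Leibler divergence from $P$ to a distribution that factorizes over $G$, and it is attained by matching the clique marginals. Hence $h$ does not increase when links are added, and $G$ is an I-map iff $h(G)=H(N)$. Second, deleting a link preserves chordality iff the link lies in exactly one clique.

Define $\mu$ by $H(W)=\sum_{T\subseteq W}\mu(T)$. Up to sign, this is McGill's interaction information [8]. The cliques containing a nonempty complete set form a subtree of the junction forest, which has one more node than it has edges. Therefore
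$$h(G)=\sum_{T\text{ complete in }G}\mu(T).\tag{2}$$

### 4.2 Multi-link search

**Definition 6 ($\kappa$-link search)** *A* step *adds a nonempty set $L$ of links to a chordal graph, subject to three conditions:*

1. *The new graph is chordal.*
2. *All links of $L$ lie in one clique $K$ of the new graph, and none lies in another clique.*
3. *$x\not\perp y\mid K-x-y$ for every $(x,y)\in L$.*

*A $\kappa$-link search* can learn an I-map *if some sequence of steps, each with $|L|\le\kappa$, leads from the empty graph to an I-map.*

For $\kappa=1$, the set $K-x-y$ is the complete minimal cutset of $x$ and $y$, or is empty if they are disconnected. This is LIM, which we read as preserving chordality, as its illustration and implementation in [11] do. For $\kappa>1$, we use the test of [11, Section 9] and require every new link to pass it.

The implementations in [3, 11] accept links by their entropy decrement. We call any addition of links that preserves chordality and lowers $h$ an *entropy step*. Every step from $G$ to $G'$ is an entropy step, since for $(x,y)\in L$, equation (2) gives
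$$h(G)-h(G')\ \ge\ h(G'-(x,y))-h(G')\ =\ I(x;y\mid K-x-y)\ >\ 0.$$
In particular, a search halts when it reaches an I-map. We prove the bound $k^2$ for steps and its optimality for entropy steps, so it is sharp under either rule.

## 5 Why assume regularity?

The following proposition shows that the equivalence in [11] is false as stated, and that neither axiom alone repairs it. A model with a single island is non-PI under our definition and under that of [11].

**Proposition 7** *For each $n\ge4$ there are two PDMs, each with a single island, one satisfying R1 and the other R2. In both, every sequence of entropy steps from the empty graph to an I-map has a step of at least $(n-1)/2$ links.*

Proof:

In each model, we show that $h$ takes at most $n+1$ values and that the only chordal I-map is complete. Then $n(n-1)/2$ links must be added in at most $n$ steps.

For R1, let $X_i=(l_i,r_i)\in\{-1,1\}^2$ and
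$$P_0=4^{-n}\prod_{i<n}\Big(1+\frac{r_il_{i+1}}2\Big),\qquad P=P_0+8^{-n}\prod_{i=1}^n l_ir_i .$$
Then $P$ is strictly positive and has the same proper marginals as $P_0$. Hence $\Gamma$ is the path $X_1,\dots,X_n$. Put $\gamma=I(X_1;X_2)>0$. A proper subset $W$ containing $e$ links of $\Gamma$ has entropy $2|W|-\gamma e$. By (2), an incomplete chordal graph containing $e$ links of $\Gamma$ has entropy $2n-\gamma e$. This is at least $h(\Gamma)$, and $h(\Gamma)-H(N)$ is the divergence from $P$ to $P_0$, which is positive.

For R2, let $X_i=(Z,Y_i)$, where $(Y_1,\dots,Y_n)$ is uniform over bit strings of even parity and $Z$ is an independent fair bit. Then $H(W)=|W|+1$ for nonempty proper $W$, and $H(N)=n$. For nonempty $A$ and $B$, it follows that $A\perp B\mid C$ iff $C\ne\emptyset$ and $ABC\ne N$. Thus R2 holds and $\Gamma$ is complete. An incomplete chordal graph with $c$ components has entropy $n+c>H(N)$. $\square$

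## 6 Ordering the links of a search

Throughout this section, the PDM is regular and $V$ is a fixed nonempty set of variables. We wish to join $V$ to an already complete set, a few links at a time. The difficulty is that a variable joined too early may screen off the remaining ones.

**Definition 8 (Ladder)** *Let $S$ be disjoint from $V$. A variable $x\in S$ is* essential in $S$ *if $V\not\perp x\mid S-x$. A* ladder *of $S$ is an ordered partition $A_1,\dots,A_m$ of $S$ such that each variable of $A_i$ is essential in $S_i=A_1\cdots A_i$. Its* width *is the size of its largest block.*

We put $S_0=\emptyset$, and the empty set has the empty ladder. Growing a conditioning set by blocks is familiar from Markov blanket discovery [5, 6]. There the growth may stop at any blanket, whereas a ladder must exhaust $S$.

A ladder is *reduced* if $V\perp A_i-x\mid S_{i-1}$ for all $i$ and all $x\in A_i$. Every ladder can be refined to a reduced one. Indeed, if $B\subsetneq A_i$ is minimal with $V\not\perp B\mid S_{i-1}$, then its variables are essential in $S_{i-1}B$, so $A_i$ can be replaced by $B,\ A_i-B$.

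**Lemma 9** *Let $x$ be essential in $S$, and let $V\perp Q\mid S$.*

(a) *The variable $x$ is essential in $SQ$.*

(b) *If also $V\perp Q\mid S-x$, then $Q\perp x\mid S-x$.*

Proof:

If (a) fails, R1 gives $V\perp xQ\mid S-x$, so $x$ is not essential in $S$. Part (b) is R2 with $C=S-x$ and $z=x$. $\square$

A single variable can be inserted without widening a ladder.

**Lemma 10** *Let $b\ge1$. If $S$ has a ladder of width at most $b$ and the variable $r$ depends on $VS$, then $Sr$ has a ladder of width at most $b$.*

Proof:

Take a reduced ladder $A_1,\dots,A_m$ of width at most $b$. If $V\not\perp r\mid S$, append $\{r\}$.

Otherwise, let $j$ be the least index with $r\perp V(S-S_j)\mid S_j$. Since $r$ depends on $VS$, we have $j\ge1$. For every $i\ge j$ we have $V\perp r\mid S_i$, so the variables of $A_i$ are essential in $S_ir$ by Lemma 9(a).

Minimality of $j$ gives $r\not\perp A_j\mid S_{j-1}$. By (1), some $x\in A_j$ satisfies $r\not\perp x\mid S_j-x$. Lemma 9(b) then gives $V\not\perp r\mid S_j-x$. We can therefore choose a minimal $B\subseteq(A_j-x)r$ with $V\not\perp B\mid S_{j-1}$. It contains $r$ because the ladder is reduced.

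Replace $A_j$ by $B,\ A_j-B$. The result is a ladder of $Sr$, and neither new block is larger than $A_j$. $\square$

Inserting a set in the same way could enlarge a block, and repeated insertions could enlarge it without bound. The next lemma chooses the insertions so that no existing block has to be opened.

**Lemma 11** *Let $V,Y,W$ be disjoint, let $VYW$ be generally dependent, and let $Y$ have a ladder of singletons. Suppose $b\ge1$ has the following property:*

(B) *If $VY\subseteq D\subseteq VYW$ and no single variable of $W-D$ depends on $D$, then every minimal subset of $W-D$ that depends on $D$ has at most $b$ variables.*

*Then $YW$ has a ladder of width at most $b$.*

Proof:

We grow a set $S$ from $Y$ to $YW$, writing $D=VS$ and $R=W-S$. We maintain a ladder of $S$ of width at most $b$. It consists of a ladder of some $T\subseteq S$ followed by singletons $s_1,\dots,s_m$, and it satisfies
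$$\text{for all }Q\subseteq R:\qquad Q\perp D-T\mid T\ \Longrightarrow\ Q\perp T.\tag{3}$$
Initially $S=Y$ and $T=\emptyset$. Put $T_j=Ts_1\cdots s_j$ for $0\le j\le m$. Call $Q\subseteq R$ *active* if it depends on $D$. As long as $R$ is nonempty, $R$ itself is active.

Every active $Q$ satisfies $V\not\perp Q\mid T_j$ for some $j$. Otherwise Lemma 9(b) gives $Q\perp s_j\mid T_{j-1}$ for all $j\ge1$. Together with $Q\perp V\mid T_m$, this yields $Q\perp D-T\mid T$, and (3) then yields $Q\perp D$. Let $j(Q)$ be the largest such $j$.

A minimal active $Q$ can be inserted as a block directly after $T_{j(Q)}$. Its variables are essential there because $Q-q\perp D$ for every $q\in Q$. The later singletons remain essential by Lemma 9(a). It remains to choose $Q$ so that the width bound and (3) are preserved.

*Case 1: some single variable is active.* Insert it and keep $T$. Since $D-T$ grows and $R$ shrinks, (3) persists.

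*Case 2: no single variable is active.* Among the active sets, choose $Q$ by minimizing first $j=j(Q)$, then $I(V;Q\mid T_j)$, and then $|Q|$. An active proper subset of $Q$ would be preferred under this rule. Hence $Q$ is minimal active, and $|Q|\le b$ by (B). Insert $Q$ and replace $T$ by $T'=T_jQ$.

To verify (3) for the new ladder, suppose that $Q'\subseteq R-Q$ and $Q'\perp D-T_j\mid T'$. We must show $Q'\perp T'$. The supposition gives
$$V\perp Q'\mid T_iQ\qquad(j\le i\le m).\tag{4}$$

Fix $q\in Q$ and put $Q''=(Q-q)Q'$. We claim that $Q''$ is not active. Suppose that it is. For $i>j$, combining $V\perp Q\mid T_i$ with (4) gives $V\perp Q''\mid T_i$. Thus $j(Q'')\le j$, and equality holds by the choice of $Q$. The same choice and (4) give
$$I(V;Q''\mid T_j)\ \ge\ I(V;Q\mid T_j)\ =\ I(V;QQ'\mid T_j)\ =\ I(V;Q''\mid T_j)+I(V;q\mid T_jQ'').$$
So $q$ is not essential in $T'Q'$. But $q$ is essential in $T'$, and $V\perp Q'\mid T'$. This contradicts Lemma 9(a) and proves the claim.

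We now have $(Q-q)Q'\perp D$ for every $q\in Q$. It follows that $Q'\perp T_j$ and $V\perp Q'\mid T'-q$. Lemma 9(b) gives $Q'\perp q\mid T'-q$ for every $q\in Q$, and (1) gives $Q'\perp Q\mid T_j$. Hence $Q'\perp T'$.

Each case enlarges $S$, so the process ends with $S=YW$. $\square$

Finally, we turn a ladder into search steps.

**Lemma 12** *In a chordal graph, let $U$ be a complete component and let $V$ be a union of other components. Suppose $V$ is a minimal set that depends on $U$, and $A_1,\dots,A_m$ is a ladder of $U$. Then completing $VS_1,\dots,VS_m$ in turn is a sequence of steps. Step $i$ adds $|V||A_i|$ links, and step 1 also adds the links missing inside $V$.*

Proof:

After addition $i$, the cliques within $UV$ are $K=VS_i$ and, if $i<m$, $U$. So the graph is chordal and each new link lies only in $K$.

Let $v\in V$ and $x\in A_i$. Since $V-v\perp U$, we have $V-v\perp x\mid S_i-x$. If $v\perp x\mid K-v-x$, then $V\perp x\mid S_i-x$. This is impossible because $x$ is essential in $S_i$.

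Let $v,v'\in V$ be distinct and $i=1$. Since $V-v'\perp U$, we have $v\perp A_1\mid V-v-v'$. If $v\perp v'\mid K-v-v'$, then $v\perp A_1\mid V-v$. With $V-v\perp A_1$, this gives $V\perp A_1$, which is again impossible. $\square$

## 7 PI models and multi-link search

### 7.1 How many links suffice?

**Theorem 13** *If a regular PDM has order at most $k$, then a $k^2$-link search can learn an I-map of it.*

Proof:

Making each factor of $N$ complete produces an I-map. Each factor is a union of islands, so its marginal is regular and has order at most $k$. We may therefore assume that $N$ is generally dependent.

We grow a complete component $U$, leaving all other variables isolated. We maintain a partition of $U$ into sets $O,Z,F$ with two properties:

(i) $O$ is a union of islands, $1\le|Z|\le k$, every proper subset of $Z$ is independent of $O$, and $OZ$ is generally dependent.

(ii) $F$ is listed so that each of its variables has a $\Gamma$-neighbor in $Z$ or earlier in $F$.

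By Lemma 5(b), $U$ is generally dependent. Initially $Z$ is one variable and $O=F=\emptyset$.

We shall verify property (B) twice, using the following observation. For $D$ as in (B), an island contained in $W$ cannot meet both $D$ and $W-D$, since a link of $\Gamma$ would then join these two sets.

Suppose $U\ne N$.

*Case 1: $U$ is a union of islands.* Choose a minimal $V\subseteq N-U$ that depends on $U$. By Lemma 5, $|V|\le k$ and $UV$ is generally dependent. Apply Lemma 11 with $Y=\emptyset$, $W=U$ and $b=k$. Property (B) follows from the observation and Lemma 5(a). We obtain a ladder of $U$ of width at most $k$, which we refine to a reduced one.

Now $(V,A_1)$ is a core, so $|VA_1|\le k+1$. The first step of Lemma 12 adds at most $k(k+1)/2\le k^2$ links. Each later step adds $|V||A_i|\le k^2$ links. Replace $(O,Z,F)$ by $(U,V,\emptyset)$.

*Case 2: some $v\notin U$ has a $\Gamma$-neighbor in $U$.* This neighbor is outside $O$. By (ii), there is a path $v,y_1,\dots,y_t$ in $\Gamma$ with $y_t\in Z$ and all other $y_i$ in $F$. Put
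$$V=\{v\},\qquad Y=\{y_1,\dots,y_t\},\qquad W=OZ-y_t .$$
By Lemma 10, $Y$ has a ladder of singletons. By (i) and Lemma 5(b), $VYW$ is generally dependent.

We verify (B) with $b=2k-1$. Let $D$ be as in (B), and let $Q\subseteq W-D$ be a minimal set that depends on $D$. Put $Q_1=Q\cap Z$ and $Q_2=Q\cap O$. Since $y_t\notin Q_1$, we have $|Q_1|\le k-1$ and $Q_1\perp O$.

Suppose $Q_2\ne\emptyset$. Then $Q_1\perp D$, so $Q_2$ depends on $DQ_1$. For every $Q_3\subsetneq Q_2$, we have $Q_1Q_3\perp D$ and $Q_3\perp Q_1$, and hence $Q_3\perp DQ_1$. Thus $Q_2$ is a minimal set that depends on $DQ_1$. An island meeting $Q_2$ lies in $O\subseteq W$, so it misses $Q_1$ and, by the observation, misses $D$. Lemma 5(a) gives $|Q_2|\le k$, which proves (B).

Lemma 11 now gives a ladder of $YW$ of width at most $2k-1$. Insert the variables of $F-Y$ in their listed order, using Lemma 10. The result is a ladder of $U$ with the same bound on its width. Lemma 12 completes $Uv$ with at most $2k-1\le k^2$ links per step. Append $v$ to $F$.

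Both cases enlarge $U$ and preserve (i) and (ii), so eventually $U=N$. $\square$

For a given $k$, all choices in this construction are among sets of at most $2k-1$ variables. The order of steps can therefore be found with $n^{O(k)}$ exact evaluations of marginal entropies.

**Corollary 14** *LIM can learn an I-map of a regular PDM iff the PDM is not PI.*

Proof:

Sufficiency is Theorem 13 with $k=1$. Necessity is Xiang's argument [11]. The first link between two islands would join different components of the current graph, and its marginal test would reject it. So the islands stay disconnected, and the graph is an I-map only if they are mutually independent. $\square$

### 7.2 Can fewer links suffice?

Completing a core takes at most $k(k+1)/2$ links, so one might expect that number to be enough. However, two cores can share a variable, and conditioning on it can make their other sides dependent.

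**Theorem 15** *For every $k\ge2$, there is a strictly positive, regular, binary PDM of order $k$ such that every sequence of entropy steps from the empty graph to an I-map has a step of at least $k^2$ links.*

Proof:

Take $m\ge k^4$ disjoint sets $B_1,\dots,B_m$ of $k$ variables each, and one further variable $z$. All variables take values in $\{-1,1\}$. Let $p_i$ be a strictly positive distribution on $B_i$, and let $\chi_i$ be the product of the variables in $B_i$. Define
$$P=\frac12\Big(\prod_i p_i\Big)\Big(1+z\sum_i\frac{\alpha_i\chi_i}{p_i}\Big),\qquad\text{where }\ \sum_i\frac{|\alpha_i|}{\min p_i}<1.\tag{5}$$
The parameter domain is open and connected, and the family is closed under exchanging values. By Proposition 2, we can choose a regular member in which every $\alpha_i\ne0$ and every pair within a set $B_i$ is dependent.

For $W\subseteq N$, put $J(W)=\{i: B_iz\subseteq W\}$. Summing over any variable of $B_iz$ removes the term containing $\alpha_i$. Thus the sets $W\cap B_i$ are mutually independent, and for $z\in W$,
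$$P(z\mid W-z)=\frac12\Big(1+z\sum_{i\in J(W)}\frac{\alpha_i\chi_i}{p_i}\Big).\tag{6}$$

*The order is $k$.* The islands are $B_1,\dots,B_m$ and $\{z\}$. A core $(A,B)$ must contain $z$, say in $B$. If $A$ contains no whole $B_i$, then no $B_i$ meeting $A$ has its index in $J(AB)$, and (6) gives $A\perp B$. So $A$ contains some $B_i$. Since $B_i$ depends on $z$, the cores are exactly the pairs $(B_i,\{z\})$.

*Every I-map has at least $k^2\binom m2$ links.* Let $x\in B_i$ and $y\in B_j$ with $i\ne j$, and fix all other variables. Up to positive row and column factors, (5) is a $2\times2$ table $c+u(x)+w(y)$. The values $u(1)$ and $u(-1)$ have opposite signs, as do $w(1)$ and $w(-1)$. Its determinant is
$$-(u(1)-u(-1))\,(w(1)-w(-1))\ne0.$$
Hence $x\not\perp y\mid N-x-y$, and every I-map contains $(x,y)$.

*Few entropy steps are possible.* By (6), there is a function $g$ with $g(\emptyset)=0$ such that
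$$H(W)=\sum_iH(W\cap B_i)+|W\cap\{z\}|-g(J(W)).$$
Möbius inversion of $g$ shows that $\mu(T)=0$ unless $T$ lies inside one $B_i$, or consists of $z$ and zero or more whole sets $B_i$. By (2), each entropy step completes a new set of one of these types. It must therefore add a link inside some $B_i$, complete a new set $B_iz$, or complete a new set $B_iB_jz$. The number of steps is at most
$$s=m\binom k2+m+\binom m2 .$$
Since $m-1\ge k^4-1>(k^2-1)(k^2-k+2)$, we have $(k^2-1)\,s<k^2\binom m2$. Some step must add at least $k^2$ links. $\square$

In these models, the number of links required between islands grows quadratically with $m$. Theorem 13 nevertheless learns them with a number of links per step that does not depend on $m$.

### 7.3 An exact threshold for all submodels

For disjoint $W$ and $C$, the *submodel on $W$ given $C$* is obtained by adding $C$ to the conditioning set of every independence statement about $W$. Steps, I-maps, factors and minimal pairs are interpreted accordingly. Lemma 5(b) and Section 6 apply to submodels without change.

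The *cost* of a minimal pair $(A,B)$ is the number of pairs of variables in $AB$ that do not lie in a common factor of $A$ or of $B$. It is at least $|A||B|$.

**Theorem 16** *A $\kappa$-link search can learn an I-map of every submodel of a regular PDM iff every minimal pair of every submodel has cost at most $\kappa$.*

Proof:

For necessity, let $(A,B)$ be a minimal pair given $C$, and consider the submodel on $AB$ given $C$. Call the factors of $A$ and of $B$ *parts*. For any $K\subsetneq AB$, the intersections of $K$ with the parts are mutually independent. So a link between parts can pass its test only when $K=AB$. An I-map needs such a link, and the first step that adds one must add them all. Their number is the cost.

For sufficiency, fix $C$. We show by induction on $|W|$ that every generally dependent $W$ can be completed. Start with a single variable as $U$. While $U\ne W$, choose a minimal $V\subseteq W-U$ that depends on $U$, and complete the factors of $V$ by induction. The set $UV$ is generally dependent by Lemma 5(b). Lemma 11, applied to $U$ with $Y=\emptyset$ and $b=|U|$, gives a ladder of $U$, which we refine to a reduced one.

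Each $(V,A_i)$ is then a minimal pair given $CS_{i-1}$. Step 1 of Lemma 12 adds the links between factors of $V$ and those between $V$ and $A_1$. Step $i>1$ adds $|V||A_i|$ links. In each case, the number is at most the cost of $(V,A_i)$, and hence at most $\kappa$. Replace $U$ by $UV$ and continue. Completing every factor of a submodel gives an I-map. $\square$

## 8 Remarks

For regular PDMs, the dividing line proposed in [11] is the first level of a hierarchy. Models of order $k$ require exactly $k^2$ links per step in the worst case, however large their conditional PI submodels are. Proposition 7 shows that neither axiom alone gives any bound in terms of the order.

Our search completes each factor, so its tests may have large conditioning sets. A minimal chordal I-map can be obtained afterwards by deleting single links, as in [1]. We make no claim about sample size, or about the rule that always takes the largest entropy decrement. Some control of the order of steps is unavoidable: in the four-variable example of [1, Figure 2], single links can lead to a path that is not an I-map and admits no further single link step.
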